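# Profit from Fair Prices: Adaptive Target Profit Maximization under Linear Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive target profit maximization (TPM), an advertiser seeds users from a set $T$ of $k$ targets, observes each cascade, and earns the spread minus the seeding cost. Seeding all of $T$ is assumed to break even in expectation. The problem has been studied under independent cascades, where nothing can be earned if every seed set is priced at its expected spread. Under linear thresholds such fair prices can be beaten, and we ask how much of the resulting profit an efficient policy can collect. On bipartite networks the answer is a $k^{-1/4}$ fraction. A two-batch policy achieves ratio $O(k^{1/4})$ against the optimal adaptive policy, and ratio $k^{1/4-\varepsilon}$ is NP-hard, even with an exact spread oracle. On arbitrary networks the same policy achieves ratio $O(\sqrt k\log n)$ with inverse-polynomial additive loss, and ratio $k^{1/3-\varepsilon}$ is NP-hard. The general guarantee rests on a new correlation inequality for partially observed threshold cascades.

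## I. Introduction

A viral marketing campaign pays a few users to promote a product and earns revenue from everyone they influence [3], [4]. Huang, Tang, Xiao, Sun and Lim [1] formulated an adaptive version of this problem. Only a target set $T$ can be approached, $T$ as a whole has nonnegative expected profit, and each cascade is observed before the next seed is chosen. They use the independent cascade (IC) model to illustrate the diffusion, and their main experiments price $T$ at roughly its expected spread.

However, the diffusion model decides whether there is any profit to find at such prices. Suppose that *every* subset of $T$ costs exactly its expected spread. Under IC, an observation only deletes nodes and lowers the spreads of the remaining targets, so no policy earns anything. Under the linear threshold (LT) model [2], a user who resists one seed becomes easier for the next seed to convince. The advertiser can then profit as a card counter does, by taking fair bets and watching the odds of the remaining bets move.

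We ask how much of this profit can be collected in polynomial time. To our knowledge, neither an approximation guarantee nor a polynomial hardness factor was known for adaptive TPM under LT. Our contributions are as follows.

- **A two-batch policy for all networks.** HalfRear seeds a random half of $T$, and then seeds every remaining target that is profitable even if seeded last. For arbitrary costs satisfying the assumption of [1], it achieves ratio $O(\sqrt k\log(n/\eta))$ with additive loss $\eta$ (Theorem 1). No one-batch policy has a finite ratio.
- **The exact exponent on bipartite networks.** There HalfRear achieves ratio $O(k^{1/4})$ with no additive loss (Theorem 2), and ratio $k^{1/4-\varepsilon}$ is NP-hard (Theorem 4).
- **Stronger hardness on deeper networks.** On acyclic networks of depth three, ratio $k^{1/3-\varepsilon}$ is NP-hard (Theorem 4). Both hardness results hold when every seed set has expected profit exactly zero.

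For general networks we do not determine the exponent within the interval $[1/3,1/2]$.

## II. Preliminaries

Table I lists the main notation.

**Table I. Frequently used notation**

| Notation | Description |
|---|---|
| $n,\ k$ | numbers of nodes and of targets |
| $\rho(S),\ \Lambda(\pi)$ | expected profit of a set and of a policy |
| $H$ | a uniformly random subset of $T$ |
| $Y_B$ | number of nodes whose owner is in $B$ |
| $Z_B^S$ | change in the forecast of $Y_B$ after observing $S$ |
| $\Gamma$ | total forecast change caused by a random half |
| $\Xi(\pi)$ | gain of $\pi$ from forecasting |

### A. Influence Propagation and Realization

Let $G=(V,E)$ have edge weights $p(y,z)>0$ with $\sum_y p(y,z)\le1$ for each $z$. We use the live-edge form of LT [2]. In a realization $\phi$, each node $z$ independently picks the parent $\phi(z)=y$ with probability $p(y,z)$. With the remaining probability $p(\bot,z)$ it picks $\phi(z)=\bot$. The spread $I(S)$ counts the nodes reachable from $S$ along parent-to-child edges.

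Suppose that the active set $A$ has been observed. The parents of the other nodes are then still independent, and each is conditioned to lie outside $A$. The *residual graph* is therefore $G-A$ with renormalized weights.

We call an instance *bipartite* if every edge goes from $T$ to $V\setminus T$.

### B. Adaptive Target Profit Maximization

Each target has a cost $c(u)\ge0$, and $\rho(S)=\mathbb E[I(S)]-c(S)$. As in [1], we assume $\rho(T)\ge0$.

A policy $\pi$ seeds targets one at a time and sees the nodes that become active. Its expected profit is $\Lambda(\pi)=\mathbb E[I(S(\pi))-c(S(\pi))]$, where $S(\pi)$ is its final seed set. An optimal policy is denoted by $\pi^{\rm opt}$, and we may assume that it never seeds an active target.

In the *oracle model*, expected spreads in residual graphs are available exactly. In the *noise model*, they must be estimated by sampling. Prices are *fair* if $\rho(S)=0$ for all $S\subseteq T$.

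For example, let two targets share one follower, each with weight $1/2$, and let each target cost $3/2$. These prices are fair. Seed the first target. If the follower stays inactive, the second target is certain to activate it, and seeding that target earns $2-3/2$. This policy has expected profit $1/4$, while every nonadaptive policy has expected profit $0$.

### C. Owners and Forecasts

The *trail* of a node $v$ is the sequence $v,\phi(v),\phi(\phi(v)),\dots$, followed until it meets a target, meets $\bot$, or repeats a node. In the first case that target *owns* $v$. Otherwise the owner is $\bot$. Ownership depends only on the parents of non-targets.

Let $C_u$ be the set of nodes owned by $u$. For $B\subseteq T\cup\{\bot\}$, let $Y_B=\sum_{u\in B}|C_u|$. Let $\mathcal F_S$ be the information consisting of the sets $C_w$ for $w\in S$ and the parents of their non-target nodes.

**Definition 1 (Forecast Change).** Put $Z_B^S=\mathbb E[Y_B\mid\mathcal F_S]-\mathbb E Y_B$, and define
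$$\Gamma=\mathbb E_H\sum_{u\notin H}\mathbb E|Z_u^H|,\qquad \Xi(\pi)=\sum_{u\in T}\mathbb E\big[\mathbf 1\{u\in S(\pi)\}\,(Y_u-\mathbb EY_u)\big].$$

## III. Adaptive Target Profit Maximization in Two Batches

We first describe the policy and reduce its analysis to a comparison of $\Xi$ with $\Gamma$. We then make that comparison on general and on bipartite networks. Proofs of the lemmas are in the Appendix.

### A. Description of HalfRear

Let $J_u=I(T)-I(T\setminus\{u\})$ be the number of nodes reached by $u$ and by no other target. The second batch is chosen by the *rear profit* $\rho_{\rm r}$ of [1].

> **Algorithm 1: HalfRear**
> 1. Seed a uniformly random subset $H\subseteq T$ and observe the active set $A$.
> 2. For each $u\in T\setminus A$, compute $\rho_{\rm r}(u)=c(u)-\mathbb E[J_u\mid A]$.
> 3. Seed all $u\in T\setminus A$ with $\rho_{\rm r}(u)<0$.

Step 2 takes at most $k+1$ oracle calls on the residual graph. Our guarantees are proved for the quantity
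$$\Lambda_0=\mathbb E[\rho(H)]+\mathbb E\sum_{u\in T\setminus A}(-\rho_{\rm r}(u))^+ .$$

**Lemma 1.** *We have $\Lambda(\mathrm{HalfRear})\ge\Lambda_0$ and $\Gamma\le8\Lambda_0$. Every policy satisfies $\Lambda(\pi)\le8\Lambda_0+\Xi(\pi)$.*

This is the only place where $\rho(T)\ge0$ is used.

### B. Approximation Guarantee on General Networks

A policy may see all the other targets before it decides on $u$, whereas HalfRear sees only half of them. Two halves together can say much more about $u$ than either says alone. We show that when this happens, each half must also say a lot about the other. The argument needs explorations that can be stopped partway through a test.

**Definition 2 (Probe).** For $S\subseteq T$, an *$S$-probe* is a finite adaptive sequence of tests. It maintains a set $K$ of certified nodes, initially $S$. A test chooses $y\in K$ and a non-target $z\notin K$, and asks whether $\phi(z)=y$. No pair is tested twice. The answer is reported through a binary channel, which may depend on the probe's earlier reports and uses fresh randomness. Node $z$ joins $K$ exactly when the report is impossible under the answer "no".

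Certified nodes are always owned by $S$. For a transcript $\xi$, write
$$\operatorname{cov}_\xi(B,B')=\operatorname{Cov}\big(\mathbb E[Y_B\mid\xi],\ \mathbb E[Y_{B'}\mid\xi]\big).$$

**Lemma 2 (Correlation Inequality).** *Let $H_1,H_2\subseteq T$ be disjoint. Let $\xi_i$ be the transcript of an $H_i$-probe, where the two probes use independent noise. If $B,B'\subseteq T\cup\{\bot\}$ avoid $H_1\cup H_2$, then*
$$\operatorname{cov}_{\xi_1}(B,B')\ge0,\qquad \operatorname{cov}_{\xi_1,\xi_2}(B,B')\ge\operatorname{cov}_{\xi_1}(B,B')+\operatorname{cov}_{\xi_2}(B,B').$$

Profit depends on first absolute moments rather than on variances. Stopping the probes turns Lemma 2 into the tail bound that we need.

**Lemma 3.** *Let $H_1,H_2$ partition $T\setminus\{u\}$. Put $a_u=\sum_i\mathbb E|Z_u^{H_i}|$ and $b_u=\sum_i\mathbb E|Z^{H_i}_{T\setminus H_i}|$. For every $t>0$,*
$$\Pr\big[|Z_u^{T\setminus\{u\}}|\ge t\big]\le 2\sqrt{a_ub_u}/t .$$

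**Theorem 1.** *On every LT instance and for every $\eta\in(0,1]$,*
$$\Lambda(\mathrm{HalfRear})\ge\Lambda_0\ge\frac{\Lambda(\pi^{\rm opt})-\eta}{8+32\sqrt k\,\ln(nk/\eta)} .$$

*Proof.* Write $Z_u=Z_u^{T\setminus\{u\}}$. Until $u$ is seeded or activated, the run of $\pi^{\rm opt}$ is determined by $\mathcal F_{T\setminus\{u\}}$, the parents of the targets, and the policy's coins. The last two are independent of the parents of non-targets. Hence
$$\Xi(\pi^{\rm opt})=\sum_u\mathbb E[\mathbf 1\{u\in S(\pi^{\rm opt})\}Z_u]\le\tfrac12\sum_u\mathbb E|Z_u|.$$
Since $|Z_u|\le n$, integrating Lemma 3 gives
$$\mathbb E|Z_u|\le\eta/k+2\sqrt{a_ub_u}\,\ln(nk/\eta).$$

Choose each partition uniformly at random. Each $H_i$ is then distributed as $H$ conditioned on $u\notin H$. Thus $\sum_u\mathbb Ea_u=4\Gamma$, and the triangle inequality gives $\mathbb Eb_u\le4\Gamma$. By Cauchy–Schwarz, $\sum_u\mathbb E\sqrt{a_ub_u}\le4\sqrt k\,\Gamma$. Therefore $\Xi(\pi^{\rm opt})\le\eta+4\sqrt k\,\Gamma\ln(nk/\eta)$, and Lemma 1 completes the proof. ∎

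### C. Approximation Guarantee on Bipartite Networks

On bipartite networks we split each follower's history at the point where all but a $\theta$ fraction of its resistance has been used. A random half predicts the early part up to a factor $\theta^{-1/2}$. The late part concerns only about a $\theta$ fraction of the followers.

**Lemma 4.** *On a bipartite instance, every policy satisfies $\Xi(\pi)=O(\theta^{-1/2}+\sqrt{k\theta})\cdot\Gamma$ for every $\theta\in(0,1/4]$.*

**Theorem 2.** *On bipartite instances, $\Lambda(\mathrm{HalfRear})\ge\Lambda_0=\Omega(k^{-1/4})\cdot\Lambda(\pi^{\rm opt})$.*

*Proof.* Take $\theta=1/(4\sqrt k)$ in Lemma 4 and apply Lemma 1. ∎

### D. HalfRear under the Noise Model

**Theorem 3.** *With $\lceil kn^2/\eta^2\rceil$ reverse reachable sets in place of the oracle, HalfRear has expected profit at least $\Lambda_0-\eta$.*

*Proof.* Draw $s$ reverse reachable sets [13] in the residual graph, which has $n'\le n$ nodes. Let $f_u$ be the probability that $u$ is the only target in such a set. Then $\mathbb E[J_u\mid A]=n'f_u$ and $\sum_uf_u\le1$.

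The empirical estimate of $n'f_u$ has mean absolute error at most $n\sqrt{f_u/s}$. A wrong decision on $u$ lowers its term in $\Lambda_0$ by at most the estimation error. The total expected loss is therefore at most $n\sqrt{k/s}\le\eta$. ∎

## IV. Hardness of Approximation

### A. Rationale of the Reduction

We arrange that a target's spread is predictable only after nearly all of its neighbors in a given graph have been seeded. The predictable targets then form an approximately independent set. We use the following theorem of Zuckerman [14]: for every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\delta}$ from those with independence number at most $N^\delta$.

Replication lets us replace adaptive policies by fixed orders. Consider a base network with $k\ge2$ targets, none with an incoming edge, and $n_0\ge1$ other nodes. In this network put
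$$\sigma_u(S)=\sqrt{\mathbb E(Z_u^S)^2},\qquad \Sigma=\max_{\prec}\sum_u\sigma_u(\{w:w\prec u\}),$$
where $\prec$ ranges over the orders of $T$.

Make $M=(kn_0)^8$ copies of the non-target part, all attached to the same targets, and set $c(u)=\mathbb E[I(\{u\})]$. In the resulting instance $I(S)=Y_S$, so prices are fair.

**Lemma 5.** *For every $U\subseteq T$, the replicated instance satisfies*
$$\sqrt M\Big(\tfrac14\sum_{u\in U}\sigma_u(T\setminus U)-1\Big)\le\Lambda(\pi^{\rm opt})\le O\big(\sqrt M(\Sigma+1)\big).$$

### B. Description of the Instances

Let $X$ be a graph with $N\ge4$ vertices and independence number $\alpha$. Put $\gamma=1/\lceil\sqrt N\rceil$, choose $D\in\{1,1/\gamma\}$, and let $k_0=ND$.

The targets are the pairs $(x,i)$ with $x\in V(X)$ and $1\le i\le D$, together with one spare target $o$. The *gadget* of a vertex $x$ has $D$ leaves. Its $i$-th leaf picks as its parent

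- the target $(x,i)$, with probability $\gamma$;
- each target $(x',i')$ with $x'$ adjacent to $x$, with probability $1/(2k_0)$;
- the spare target $o$, with the remaining probability.

If $D>1$, the gadget also has a root that picks one of the $D$ leaves uniformly, and $D-1$ nodes that always pick the root. The gadget size $h$ is thus $1$ or $2D$. The network is bipartite for $D=1$, and acyclic of depth three otherwise.

### C. Theoretical Analysis

**Lemma 6.** *In both base networks, $\Sigma=O(\alpha h\sqrt N\log N)$. If $U$ consists of all targets of a maximum independent set of $X$, then $\sum_{u\in U}\sigma_u(T\setminus U)$ is $\Omega(\alpha N^{-1/4})$ for $D=1$ and $\Omega(\alpha\sqrt N)$ for $D>1$.*

**Theorem 4.** *For every $\varepsilon>0$, it is NP-hard to approximate $\Lambda(\pi^{\rm opt})$ within $k^{1/4-\varepsilon}$ on bipartite instances, and within $k^{1/3-\varepsilon}$ on acyclic instances of depth three. This holds even with fair prices. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy attains these ratios, even in the oracle model and with additive loss $O(k)$.*

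*Proof.* The replicated instances have size polynomial in $N$. Lemmas 5 and 6 give the following bounds on $\Lambda(\pi^{\rm opt})/\sqrt M$.

| | $k$ | $\alpha\ge N^{1-\delta}$ | $\alpha\le N^\delta$ |
|---|---|---|---|
| $D=1$ | $N+1$ | $\Omega(N^{3/4-\delta})$ | $O(N^{1/2+\delta}\log N)$ |
| $D=1/\gamma$ | $\Theta(N^{3/2})$ | $\Omega(N^{3/2-\delta})$ | $O(N^{1+\delta}\log N)$ |

For small enough $\delta$, the gaps exceed $k^{1/4-\varepsilon}$ and $k^{1/3-\varepsilon}$ by a polynomial factor.

LT spreads in acyclic graphs are computable in polynomial time [12], so the oracle can be implemented. Profits lie in $[-n,n]$, so $O(n^2)$ simulated runs estimate the expected profit of a policy to within $1$, with high probability. Finally, $\sqrt M\ge k^4$ absorbs the additive loss. A policy attaining either ratio would therefore distinguish the two cases. ∎

**Remark.** Huang et al. [1] state a ratio of $1/3$ for adaptive double greedy under IC. Their argument uses submodularity of the residual profit, which also holds under LT. By Theorem 4, submodularity cannot suffice unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proof of their Lemma 3 treats the optimal policy's seed set as fixed once the residual graph is given, although that set depends on edges not yet observed. None of our results relies on their theorem.

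## V. Related Work

**Submodular Maximization.** A random half approximates unconstrained nonnegative submodular maximization within a constant [6], and double greedy attains the optimal constant [5]. Our first batch and its overlap estimate follow [6]. The adaptive guarantees for non-monotone [8] and revenue-minus-cost [9] objectives assume adaptive submodularity [7], which fails under LT [10].

**Profit Maximization.** Lu and Lakshmanan [3] and Tang et al. [4] study nonadaptive profit maximization. The closest work is [1], from which we take the problem, the assumption $\rho(T)\ge0$, the two access models and the rear profit.

**Adaptivity under Linear Thresholds.** For influence maximization with a budget, Fujii and Sakaue [11] bound the adaptivity gap on bipartite LT networks by $2$. Theorem 4 shows that the profit problem on these networks behaves very differently. Chen, Peng, Schoenebeck and Tao [10] obtain an unbounded adaptivity gap under LT with prescribed seed candidates. Our root gadget uses the same effect as their construction: inactive nodes reveal which parents were chosen.

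**Probabilistic Tools.** Profiting from fair bets drawn without replacement is the subject of Shepp's urn problem [18]. The stopping argument in Lemma 3 is modeled on weak-type martingale inequalities [15]. Its noisy tests use the splitting lemma of Aumann and Maschler [17].

## VI. Conclusion

Under linear thresholds, an adaptive advertiser can profit even when every seed set is fairly priced, but only a polynomially small fraction of that profit can be guaranteed efficiently. On bipartite networks the exponent is $1/4$, and two batches attain it. On general networks the exponent lies between $1/3$ and $1/2$, and determining it remains open.

## Appendix

### Proof of Lemma 1

For $S\subseteq T\setminus H$ we have $I(H\cup S)-I(H)\ge\sum_{u\in S}J_u$. Hence $\Lambda(\mathrm{HalfRear})\ge\Lambda_0$.

Let $W$ be the expected number of nodes reachable from at least two targets. Then $J_u\le Y_u$ and $\sum_u\mathbb E(Y_u-J_u)=W$. The set $H$ reaches a node with probability $1/2$ if exactly one target reaches it, and with probability at least $3/4$ if several do. Thus
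$$\mathbb E\rho(H)\ge\rho(T)/2+W/4\ge W/4,$$
and so $W\le4\Lambda_0$.

Put $\mu_u=\mathbb EY_u-c(u)$ and $g=\mathbb E_H\sum_{u\notin H}\mathbb E(\mu_u+Z_u^H)^+$. For $u\notin H$, the variable $J_u$ depends only on $A$ and the parents outside $A$, and it vanishes if $u\in A$. Conditioning also on the parents inside $A$ therefore leaves $\mathbb E[J_u\mid A]$ unchanged. This larger information contains $\mathcal F_H$, so Jensen's inequality gives
$$\Lambda_0\ge\frac W4+\mathbb E_H\sum_{u\notin H}\mathbb E\big(\mathbb E[J_u\mid\mathcal F_H]-c(u)\big)^+\ge\frac W4+g-\frac W2 .$$
Hence $g\le2\Lambda_0$.

Jensen's inequality also gives $\sum_u\mu_u^+\le2g\le4\Lambda_0$. Since $\sum_u\mu_u=\rho(T)\ge0$, we get $\sum_u\mu_u^-\le4\Lambda_0$. A centered variable $Z$ satisfies $\mathbb E|Z|=2\mathbb EZ^+\le2\mathbb E(\mu+Z)^++2\mu^-$. Therefore $\Gamma\le2g+\sum_u\mu_u^-\le8\Lambda_0$.

Finally, a node activated by a seed set $S$ is either owned by $S$ or reachable from two targets. Thus $\Lambda(\pi)\le W+\sum_u\mu_u^++\Xi(\pi)\le8\Lambda_0+\Xi(\pi)$. ∎

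### Proof of Lemma 2

The likelihood of a transcript is a product of functions of single parents. Hence the parents remain independent given $\xi_1$, and also given $\xi=(\xi_1,\xi_2)$.

Let $K_1,K_2$ be the final certified sets, which are disjoint. For a non-target $z\notin K_i$, let $\lambda^i_z(y)$ be the likelihood ratio, "yes" against "no", of probe $i$'s report on the pair $(z,y)$. Put $\lambda_z^i(y)=1$ if that pair was not tested. Define
$$q_z^i=\sum_{y\in K_i}p(y,z)\,(1-\lambda^i_z(y)).$$
If $z$ and $y$ lie outside $K_1\cup K_2$, where $y=\bot$ is allowed, then
$$\Pr[\phi(z)=y\mid\xi]=\frac{p(y,z)}{1-q_z^1-q_z^2}.\tag{1}$$

The variable $Y_B$ is a sum of indicators of events $P$, each prescribing one trail with owner in $B$. We also write $P$ for the set of non-targets whose parents it prescribes. Fix such events $P$ for $B$ and $P'$ for $B'$, both of positive probability.

Let $Q$ be the event that prescribes parents as in $P$ on $P$, and as in $P'$ on $P'\setminus P$. It has positive probability. All prescribed parents lie in $P\cup P'\cup B\cup B'\cup\{\bot\}$. Hence, on $Q$, no node of $P\cup P'$ is owned by $H_1\cup H_2$.

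Put $\Pi(q)=\prod_{z\in P\cap P'}(1-q_z)^{-1}$. By (1),
$$\frac{\Pr[P\mid\xi]\,\Pr[P'\mid\xi]}{\Pr[P]\,\Pr[P']}=\frac{\Pr[Q\mid\xi]}{\Pr[Q]}\;\Pi(q^1+q^2),$$
where both sides are zero if $P\cup P'$ meets $K_1\cup K_2$. Taking expectations gives
$$\operatorname{Cov}\big(\Pr[P\mid\xi],\Pr[P'\mid\xi]\big)=\Pr[P]\Pr[P']\,\big(\mathbb E[\Pi(q^1+q^2)\mid Q]-1\big).\tag{2}$$
The same formula holds for $\xi_i$ alone, with $q^i$ in place of $q^1+q^2$.

Let $\omega_z$ be independent exponential variables of mean one, indexed by $P\cap P'$. Then $\Pi(q)=\mathbb E_\omega e^{\langle\omega,q\rangle}$ whenever all $q_z<1$. On $Q$ this condition holds for $q^1$, $q^2$ and $q^1+q^2$, because each prescribed parent has positive weight and is uncertified.

Fix $\phi\in Q$. Every test of a node $z\in P\cap P'$ has true answer "no", so its likelihood ratio has conditional mean at most one. Hence $\mathbb E[q_z^i\mid\phi]\ge0$, and by Jensen's inequality
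$$g_i:=\mathbb E\big[e^{\langle\omega,q^i\rangle}\mid\phi,\omega\big]\ge1 .$$
The two probes are independent given $\phi$. Thus the last factor of (2) is the average of $g_1g_2-1$, while for $\xi_i$ alone it is the average of $g_i-1$. We have $g_i-1\ge0$ and $g_1g_2-1\ge(g_1-1)+(g_2-1)$. Summing over $P$ and $P'$ proves both claims. ∎

### Proof of Lemma 3

*A variance bound.* Take any $H_1$-probe and any $H_2$-probe with independent noise. Given $\xi_1$, the parents form an LT instance for which $\xi_2$ is still an $H_2$-probe. Apply the first claim of Lemma 2 in that instance with $B=\{u\}$ and $B'=H_1$. The law of total covariance then gives
$$\operatorname{cov}_{\xi_1,\xi_2}(u,H_1)\ge\operatorname{cov}_{\xi_1}(u,H_1),$$
and the same holds with the indices exchanged. Apply the second claim of Lemma 2 to $u$ and $\bot$. Since $Y_u+Y_{H_1}+Y_{H_2}+Y_\bot=n$, we obtain
$$\operatorname{cov}_{\xi_1,\xi_2}(u,u)\le-\sum_i\operatorname{cov}_{\xi_i}(u,H_i\cup\{\bot\})=\sum_i\operatorname{cov}_{\xi_i}(u,T\setminus H_i).\tag{3}$$

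*Stopped probes.* Fix $L>0$. Probe $i$ tests the available pairs in a fixed order and tracks
$$X_i=\mathbb E[Y_{T\setminus H_i}\mid\text{reports so far}]-\mathbb EY_{T\setminus H_i}.$$
Suppose that $X_i=x\in(-L,L)$, and that the possible answers to the next test would give values $x_0\le x\le x_1$. If these lie in $[-L,L]$, the answer is reported exactly.

Otherwise, use a channel whose two reports give the values $\max(x_0,-L)$ and $\min(x_1,L)$. Such a channel exists. Indeed, $X_i$ is an affine function of the posterior probability of "yes", and any two posteriors on opposite sides of the prior are induced by some channel. A report whose value was not clipped identifies the answer.

The probe stops when $|X_i|=L$ or when no test remains. Its transcript depends only on $\mathcal F_{H_i}$ and independent noise. Jensen's inequality and $|X_i|\le L$ therefore give
$$\Pr[|X_i|=L]\le\mathbb E|Z^{H_i}_{T\setminus H_i}|/L,\qquad \operatorname{cov}_{\xi_i}(u,T\setminus H_i)\le L\,\mathbb E|Z_u^{H_i}|.$$

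If probe $i$ ends with $|X_i|<L$, every report has identified its answer. The likelihood of its transcript is then a constant times the indicator of an atom of $\mathcal F_{H_i}$. When both probes end this way, $\mathbb E[Y_u\mid\xi_1,\xi_2]-\mathbb EY_u=Z_u^{T\setminus\{u\}}$. By (3) and Chebyshev's inequality,
$$\Pr\big[|Z_u^{T\setminus\{u\}}|\ge t\big]\le b_u/L+La_u/t^2 .$$
Taking the infimum over $L$ proves the lemma. ∎

### Proof of Lemma 4

*Thresholds.* For a follower $v$, write $p_{vu}=p(u,v)$ and $r_v(S)=1-\sum_{w\in S}p_{vw}$. Let the $R_v$ be independent and uniform on $(0,1)$, and declare $v$ inactive under $S$ when $R_v<r_v(S)$. In both this description and the live-edge one, the next seed $u$ activates each inactive $v$ independently with probability $p_{vu}/r_v(S)$. The observations of any policy therefore have the same law in both.

Put $\ell_v(r)=\mathbf 1\{R_v<r\}/r$. Then $Z_u^S$ is represented by $\sum_vp_{vu}(\ell_v(r_v(S))-1)$. We omit terms with zero coefficient throughout, so $\ell_v$ is evaluated only at positive arguments.

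Fix the coins of $\pi$. For the analysis, let it seed all remaining targets after it stops. Let $S_u$ be the set seeded before $u$. Then
$$\Xi(\pi)\le\sum_u\mathbb E\Big|\sum_vp_{vu}\big(\ell_v(r_v(S_u))-1\big)\Big|.$$

Put $g_v=1-\max_wp_{vw}$ and $\theta_v=\theta g_v$. Followers with $g_v=0$ are deterministic and can be discarded. Split the inner sum as $D_u'+D_u''$, where
$$D_u'=\sum_vp_{vu}\big(\ell_v(r_v(S_u)\vee\theta_v)-1\big),\qquad D_u''=\sum_vp_{vu}\big(\ell_v(r_v(S_u)\wedge\theta_v)-\ell_v(\theta_v)\big).$$

*Three tools.* For $x\ge0$, define $\Psi(x,\nu)=\mathbb E\sqrt{\sum_vx_v\chi_v}$, where the $\chi_v$ are independent Bernoulli variables with means $\nu_v$.

(a) For constants $d_v$ and $r_v$, symmetrization and Khintchine's inequality give
$$\mathbb E\Big|\sum_vd_v(\ell_v(r_v)-1)\Big|=\Theta\big(\Psi(x,\nu)\big),\qquad x_v=(d_v/r_v)^2,\quad \nu_v=2r_v(1-r_v).$$

(b) Let $(x',\nu')$ be fixed, and let $(x,\nu)$ depend on $H$. Suppose that each $v$ with $x_v'>0$ satisfies, with probability at least $1/8$,
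$$\nu_v'\le16\nu_v\quad\text{and}\quad x_v'\nu_v'\le\kappa x_v\nu_v .$$
Then $\Psi(x',\nu')\le32\sqrt\kappa\;\mathbb E_H\Psi(x,\nu)$.

To prove this, let $F$ be the set of $v$ satisfying both inequalities. Since $\sqrt s\ge s/\sqrt t$ for $0\le s\le t$, we have $\Psi(x',\nu')\le8\,\mathbb E_H\Psi(x'\mathbf 1_F,\nu')$. Give each success one of 16 random labels. Subadditivity of the square root then yields $\Psi(x'\mathbf 1_F,\nu')\le16\,\Psi(x'\mathbf 1_F,\nu'/16)$. On $F$, the Bernoulli variables with means $\nu'/16$ are thinnings of those with means $\nu$. Conditional Jensen therefore bounds the last $\Psi$ by $\sqrt{\kappa/16}\,\Psi(x,\nu)$.

(c) Let $H$ be a random half of $T'\subseteq T$. Put $g=1-\max_{w\in T'}p_{vw}$ and $q=1-r_v(T')$. With probability at least $1/8$,
$$g/2\le r_v(H)\le g\quad\text{and}\quad1-r_v(H)\ge q/8.\tag{4}$$

This is trivial if $q=0$. Otherwise, a heaviest target, of weight $p$, lies in $H$ with probability $1/2$. The weight $X$ of the other targets in $H$ is symmetric about $Q/2$, where $Q=q-p\le g$. If $Q\le7p$, the event $X\le Q/2$ suffices for (4). If $Q>7p$, then $\operatorname{Var}X\le Q^2/28$. Symmetry and Chebyshev's inequality then give $\Pr[Q/8\le X\le Q/2]\ge1/4$, which suffices.

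*The early part.* Put $r_v^*=\theta_v\vee r_v(T\setminus\{u\})$. Condition on the history before $u$ is seeded and on the values $R_v$ of the active followers. The other $R_v$ are uniform on $(0,r_v(S_u))$. Hence $D_u'$ is the conditional expectation of $\sum_vp_{vu}(\ell_v(r_v^*)-1)$, and its mean absolute value is at most that of this sum.

Use (c) with $T'=T\setminus\{u\}$. Clearly $r_v^*\le g$ and $1-r_v^*\le q$. We also have $r_v^*\ge\theta g/2$. Indeed, either $g=g_v$, or $u$ is the heaviest target and $r_v^*\ge\max(\theta g_v,1-g_v)\ge\theta/2$.

So on the event (4), with $r=r_v(H)$,
$$r_v^*\le2r,\qquad r\le2r_v^*/\theta,\qquad1-r_v^*\le8(1-r).$$
Apply (a) and (b) with $d_v=p_{vu}$ and $\kappa=16/\theta$. This gives $\mathbb E|D_u'|=O(\theta^{-1/2})\,\mathbb E\big[|Z_u^H|\ \big|\ u\notin H\big]$. Summing over $u$ gives $O(\theta^{-1/2})\,\Gamma$.

*The late part.* Let $V'=\{v:r_v(T)<\theta_v\}$ and $\mathcal L=\{v\in V':R_v<\theta_v\}$. Only followers in $\mathcal L$ contribute to $D_u''$. Condition on $\mathcal L$.

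As the seed set $S$ grows, up to the choice of $u$, the processes $\ell_v(r_v(S)\wedge\theta_v)$ for $v\in\mathcal L$ are martingales. They start at $1/\theta_v$ and have conditionally independent increments. Hence
$$\mathbb E[(D_u'')^2\mid\mathcal L]\le\sum_{v\in\mathcal L}\mathbb E\big[(p_{vu}\,\ell_v(r_v(S_u)))^2\,\mathbf 1\{r_v(S_u)<\theta_v\}\ \big|\ \mathcal L\big].$$
On the indicated event, $p_{vu}\,\ell_v(r_v(S_u))\le1$ is the conditional probability that $u$ activates $v$. Each follower is activated at most once, so $\sum_u\mathbb E[(D_u'')^2\mid\mathcal L]\le|\mathcal L|$. By Cauchy–Schwarz,
$$\sum_u\mathbb E|D_u''|\le\sqrt k\;\mathbb E\sqrt{|\mathcal L|}=\sqrt k\;\Psi\big(\mathbf 1_{V'},(\theta_v)_v\big).$$

Now $Z^H_{T\setminus H}$ has the form in (a), with $r_v=r_v(H)$ and $d_v=r_v(H)-r_v(T)$. Use (c) with $T'=T$. For $v\in V'$ we have $q\ge3/4$ and $r_v(T)<g_v/4$. So (4) gives $x_v\ge1/4$ and $\nu_v\ge g_v/11$. By (a) and (b) with $\kappa=44\theta$,
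$$\Psi\big(\mathbf 1_{V'},(\theta_v)_v\big)=O(\sqrt\theta)\;\mathbb E_H\mathbb E|Z^H_{T\setminus H}|=O(\sqrt\theta)\,\Gamma .$$
Adding the early and late parts proves the lemma. ∎

### Proof of Lemma 5

*Lower bound.* Seed $T\setminus U$, and then seed those $u\in U$ whose conditional expected profit is positive. The first batch has expected profit zero.

The conditional profit of $u$ is a sum $X$ of $M$ independent copies of $Z_u^{T\setminus U}$. Each copy is centered, is bounded by $n_0$ in absolute value, and has variance $\sigma^2=\sigma_u(T\setminus U)^2$. If $M\sigma^2\ge n_0^2$, then $\mathbb EX^4\le4M^2\sigma^4$, and Hölder's inequality gives
$$\mathbb EX^+=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt M\sigma}{4}.$$
Hence $\mathbb EX^+\ge\sqrt M\sigma/4-n_0$ in all cases. Sum over $u\in U$ and use $kn_0\le\sqrt M$.

*Upper bound.* Extend the policy to seed all targets, as in Lemma 4. Let $X_u$ be the martingale of conditional expected profits of $u$, stopped just before $u$ is seeded. It starts at zero, and the policy's expected profit is at most $\sum_u\mathbb E|X_u^{\rm final}|$.

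We use the Burkholder–Gundy inequality [16]: a martingale starting at zero satisfies $\mathbb E|X^{\rm final}|\le C\,\mathbb E\sqrt{\langle X\rangle}$. Here $\langle X\rangle$ is the sum of the conditional variances of its increments, and $C$ is an absolute constant.

The copies remain independent given the history. When $w$ is seeded after the set $S$, the conditional variance of the increment of $X_u$ is therefore the sum over the copies of
$$\mathbb E\big[(Z_u^{S\cup\{w\}}-Z_u^S)^2\mid\mathcal F_S\big].$$
For fixed $(u,S,w)$, these $M$ terms are independent, lie in $[0,n_0^2]$, and have mean $\sigma_u(S\cup\{w\})^2-\sigma_u(S)^2$. By Hoeffding's inequality, all of these sums exceed their means by at most $M/k^3$, except with probability $k^22^ke^{-2k^2n_0^4}$.

Outside this exceptional event the means telescope, so $\langle X_u\rangle\le M(\sigma_u(S_u)^2+k^{-2})$. Hence $\sum_u\sqrt{\langle X_u\rangle}\le\sqrt M(\Sigma+1)$. We always have $\langle X_u\rangle\le kMn_0^2$, so the exceptional event adds at most $\sqrt M$ to the expectation. ∎

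### Proof of Lemma 6

Gadgets are independent, so their contributions to $\sigma_u^2$ add.

*Lower bound.* Seed $T\setminus U$, and consider the gadget of a vertex in the independent set. Each of its leaves is inactive exactly when it picked its own target.

For $D=1$, this gives $\sigma_u^2\ge\gamma(1-\gamma)$, and $|U|=\alpha$.

For $D=1/\gamma$, let $u=(x,i)$. With probability $\gamma^2(1-\gamma)^{D-1}\ge\gamma^2/e$, the root is inactive and leaf $i$ is the only inactive leaf. Then $u$ is known to own $D+1$ nodes of the gadget, against a mean of $2\gamma\le1$. Thus $\sigma_u^2\ge D^2\gamma^2/e=1/e$, and $|U|=\alpha D$. Both lower bounds follow.

*Upper bound.* Fix an order, and put $\lambda=1+\ln k_0$. The spare target contributes at most $h\sqrt N$. For every other target, we bound separately the contribution of its own gadget and that of the neighboring gadgets.

Fix the gadget of $x$, and let $u$ be a target of a neighbor of $x$. Suppose that $j$ targets of neighbors of $x$, including $u$, are unseeded when $u$ is reached. By symmetry they have equal conditional expected shares of the gadget, so each share is at most $h/j$. The share has mean $h/(2k_0)$, so its variance is at most $h^2/(2k_0j)$. Sum over $j$ and $x$, and apply Cauchy–Schwarz over the $k_0$ targets. The neighboring gadgets contribute at most $h\sqrt{N\lambda}$ in total.

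For $u=(x,i)$, let $d_u$ count the later targets that belong to neighbors of $x$, and put $\varphi_u=d_u/(2k_0)$. Form a graph on the $k_0$ targets by joining those whose vertices are equal or adjacent in $X$. Its independence number is $\alpha$, and $u$ has fewer than $D+d_u$ later neighbors in it.

The targets with fewer than $j$ later neighbors can be greedily colored with $j$ colors, so there are at most $j\alpha$ of them. It follows that $\sum_u1/(D+d_u)\le\alpha\lambda$. Since $\gamma\ge D/(2k_0)$, we obtain
$$\sum_u\frac1{\gamma+\varphi_u}\le2k_0\alpha\lambda.\tag{5}$$

When $u$ is reached, its leaf is inactive with some probability $r\ge\gamma+\varphi_u$. The posterior probability that $u$ owns this leaf has second moment $\gamma^2/r$. For $D=1$, Cauchy–Schwarz and (5) therefore bound the total contribution of own gadgets by $\sqrt{2N^2\gamma^2\alpha\lambda}\le\sqrt{2N\alpha\lambda}$.

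For $D=1/\gamma$, let $f$ be the posterior probability that $u$ owns the root. Let $\mathcal N$ count the other inactive leaves. It stochastically dominates $\mathrm{Bin}(D-1,\varphi_u)$, so
$$\mathbb E\frac1{1+\mathcal N}\le\min\Big(1,\frac1{D\varphi_u}\Big)\le\frac{2\gamma}{\gamma+\varphi_u}.$$
Conditioning on the event that $u$ owns the root gives
$$\mathbb Ef^2=\frac\gamma D\cdot\frac\gamma r\cdot\mathbb E\frac1{1+\mathcal N}\le\frac{2\gamma^4}{(\gamma+\varphi_u)^2}.$$
The own gadget thus contributes at most $D\sqrt{\mathbb Ef^2}+\gamma/\sqrt r\le3\gamma/(\gamma+\varphi_u)$ to $\sigma_u$. By (5), these contributions sum to at most $6N\alpha\lambda$. Since $h\sqrt N\ge2N$ in this case, both constructions satisfy $\Sigma=O(\alpha h\sqrt N\log N)$. ∎

## References

[1] K. Huang, J. Tang, X. Xiao, A. Sun, and A. Lim. Efficient approximation algorithms for adaptive target profit maximization. *ICDE*, 2020. arXiv:1910.13073.

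[2] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[3] W. Lu and L. V. S. Lakshmanan. Profit maximization over social networks. *ICDM*, 2012.

[4] J. Tang, X. Tang, and J. Yuan. Profit maximization for viral marketing in online social networks: Algorithms and analysis. *IEEE TKDE*, 2018.

[5] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.

[6] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[7] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[8] A. Gotovos, A. Karbasi, and A. Krause. Non-monotone adaptive submodular maximization. *IJCAI*, 2015.

[9] S. Tang and J. Yuan. Adaptive regularized submodular maximization. arXiv:2103.00384.

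[10] W. Chen, B. Peng, G. Schoenebeck, and B. Tao. Adaptive greedy versus non-adaptive greedy for influence maximization. arXiv:1911.08164.

[11] K. Fujii and S. Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. arXiv:1904.10748.

[12] W. Chen, Y. Yuan, and L. Zhang. Scalable influence maximization in social networks under the linear threshold model. *ICDM*, 2010.

[13] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[14] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

[15] D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 1966.

[16] D. L. Burkholder and R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.*, 1970.

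[17] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[18] L. A. Shepp. Explicit solutions to some problems of optimal stopping. *Ann. Math. Statist.*, 1969.
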